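# Simplicity Bias with More Samples than Dimensions: Neuron Collapse and a Dichotomy for Sharpness Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise SGD drifts toward flat minima, and flat minima are believed to be simple. Gatmiry, Li, Reddi and Jegelka proved this for a class of two-layer networks with linearly independent inputs: training merges all neurons into one. They left open what happens with more samples than dimensions, and which activations allow global convergence. We answer both questions for the odd analytic activations in their class, assuming nothing about the inputs except that they have unit norm. For almost all realizable labels, every flattest interpolant consists of one repeated neuron and a number of outliers that is bounded independently of the width. For cubic activations, the same holds at *every* second-order stationary point of the sharpness. Label noise SGD therefore reaches such a network, and the minimal sharpness up to an additive constant, from almost every initialization at which gradient flow fits the data. The cubics are the only activations in the class with this property. For each of the others we construct data on which training can stay trapped in six macroscopic clusters.

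## 1 Introduction

A wide network can fit a training set in many ways, yet SGD tends to return one with few distinct features (Huh et al., 2021). One candidate explanation is sharpness minimization. When fresh noise is added to the labels at each step, SGD first fits the data and then moves along the set of interpolants, decreasing the trace of the Hessian of the loss (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

Gatmiry et al. (2024) made this explanation rigorous for the loss
$$\mathcal L(\theta)=\sum_{i=1}^n\Big(\sum_{j=1}^m\phi(\theta_j^\top x_i)-y_i\Big)^2,\qquad x_i\in\mathbb R^d,\ \|x_i\|=1,$$
with $\phi',\phi'''>0$. Their basic example is $\phi(z)=z^3+\nu z$. They proved convergence to a flattest interpolant, at which all neurons have the same preactivations. The proof needs linearly independent inputs, so that the stationarity equations separate over the samples. In particular it needs $n\le d$.

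For $n>d$, one repeated neuron cannot fit generic labels. Their experiments nevertheless show neurons merging, with an occasional outlier, and they pose this regime and the role of the activation as open problems. Two questions arise.

> *(1) What kind of simplicity does flatness force when there are more samples than dimensions?*
>
> *(2) For which activations does label noise SGD reach this simple structure, however wide the network is and wherever it starts?*

Call $\phi$ *cubic* if $\phi(z)=\nu z+\nu'z^3$ with $\nu,\nu'>0$. Let $\mathcal Y$ be the space of label vectors that a network of some width can fit. For generic inputs with $n\le\binom{d+2}{3}$ it is all of $\mathbb R^n$.

**Theorem 1.1 (Collapse in every dimension).** *Let $\phi$ be cubic and let $x_1,\dots,x_n$ be any unit vectors. For almost every $y\in\mathcal Y$ there is a number $N$ with the following property. Take any width $m$, and almost any initialization $\theta[0]$ from which gradient flow on $\mathcal L$ converges to an interpolant. Fix a noise level $\sigma>0$ and $\epsilon>0$. For every large enough $t$ and every step size $\eta\le\eta_0(t)$, label noise SGD run for $T=\lfloor t/(\eta\sigma)^2\rfloor$ steps satisfies, with probability at least $1-\epsilon$:*

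1. *$\mathcal L(\theta[T])\le\epsilon$;*
2. *$\mathrm{Tr}\,D^2\mathcal L(\theta[T])\le\inf_{\mathcal L(\theta)=0}\mathrm{Tr}\,D^2\mathcal L(\theta)+N+\epsilon$;*
3. *there is a vector $\bar w$ such that all but $N$ neurons satisfy $|\theta_j[T]^\top x_i-\bar w^\top x_i|\le\epsilon$ for all $i$.*

*For every other odd analytic activation with $\phi',\phi'''>0$, there are inputs for which this statement is false.*

The number $N$ does not depend on $m$, $\epsilon$ or the initialization. A standard random initialization satisfies the hypothesis with probability tending to one as $m\to\infty$.

| Result | Activation | Description |
|---|---|---|
| Theorem 3.2 | whole class | Flattest interpolants are one repeated neuron plus $O(1)$ outliers |
| Theorem 3.4 | cubic | The same holds at every second-order stationary point |
| Theorem 3.5 | whole class | Random initialization leads to $1+o(1)$ times the minimal sharpness |
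| Theorem 3.6 | not cubic | Traps exist whose sharpness is $\Omega(m)$ above the minimum |

*Table 1: The main results. Asymptotics are in the width $m$.*

- **Simplicity bias.** The repeated neuron supplies a linear function, and the outliers supply the rest of the fit. The key step is to bound the Lagrange multiplier of the interpolation constraint uniformly in the width.
- **Convergence analysis.** Spurious local minima appear already for $n=d+1$, so the argument for $n\le d$ cannot extend. We instead treat the multiplicity of each neuron as a real variable, which places stationary points of all widths in one semialgebraic set. Differentiating the constraint along a curve in that set shows that their sharpness stays within a constant of the minimum.

## 2 Related Work

**Implicit bias of sharpness minimization.** We use the limiting flow of label noise SGD derived by Li et al. (2022), who also proved its global convergence for diagonal linear networks. Zhang et al. (2026) study label noise in two-layer linear networks. Ding et al. (2024), Wen et al. (2023) and Vardhan et al. (2026) study whether flattest interpolants generalize, in matrix recovery and in networks with homogeneous activations. Those three works characterize minimizers and do not analyze the flow. The closest work is Gatmiry et al. (2024), whose model we adopt. We know of no earlier collapse or convergence theorem for it when $n>d$.

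**Collapse of neurons.** Chen et al. (2023) show that gradient noise can attract SGD to invariant sets on which neurons coincide. Shevchenko et al. (2022) and Liang et al. (2026) prove that infinitely wide ReLU networks, trained with weight decay and isotropic noise, use finitely many directions in the limit of low temperature. Their dynamics converges to the unique minimizer of a convex free energy. Our limiting flow is deterministic, has finite width, and can be trapped.

**Techniques.** The potential of a single neuron is familiar from mean-field theory (Chizat and Bach, 2018). Its Hessian plays the role of the splitting matrix of Fukumizu and Amari (2000). Bounding negative directions by a codimension is standard, for example in Boumal et al. (2016). Cooper (2021) applied Sard's theorem to interpolation manifolds. Differentiation along semialgebraic curves is a classical tool for critical values at infinity (see Kurdyka et al., 2000).

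## 3 Main Results

**Problem Setup.** Let $X=(x_1|\dots|x_n)$ have unit columns. Components of a neuron orthogonal to the inputs never change and do not affect the loss, so we assume that the inputs span $\mathbb R^d$.

**Assumption 3.1.** The activation $\phi$ is odd and real analytic, and $\phi',\phi'''>0$ everywhere. We write $\nu=\phi'(0)$.

This assumption is in force throughout. It covers the cubics, $z+z^3+z^5$ and $\sinh$. Set
$$\Phi(w)=\big(\phi(w^\top x_i)\big)_{i\le n},\qquad f(\theta)=\sum_{j=1}^m\Phi(\theta_j),\qquad \mathcal Y=\operatorname{span}\Phi(\mathbb R^d),\qquad r=\dim\mathcal Y.$$
Lemma 4.1 shows that $\mathcal Y$ is the set of realizable labels. A vector $\alpha$ is orthogonal to $\mathcal Y$ exactly when $\sum_i\alpha_ix_i^{\otimes k}=0$ for every $k$ with $\phi^{(k)}(0)\ne0$. Hence $r=n$ whenever the tensors $x_i^{\otimes3}$ are linearly independent.

On $\mathcal M=\{\theta:f(\theta)=y\}$ we have $D^2\mathcal L=2Df^\top Df$, so
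$$\mathrm{Tr}\,D^2\mathcal L=2mn\nu^2+2E(\theta),\qquad E(\theta)=\sum_{j=1}^mR(\theta_j),\qquad R(w)=\sum_{i=1}^n\big(\phi'(w^\top x_i)^2-\nu^2\big).\tag{1}$$
We call $E\ge0$ the *excess sharpness*. It has order $m$ when the neurons have constant size.

Label noise SGD takes a gradient step of size $\eta$ on $\|f(\theta)-y+\zeta\|^2$, with $\zeta$ drawn afresh and uniformly from $\{\pm\sigma\}^n$ at each step. As $\eta\to0$, it first follows gradient flow to $\mathcal M$ and then follows
$$\frac{d}{dt}\theta(t)=-\nabla E(\theta(t)).\tag{2}$$
Here $\nabla$ is the Riemannian gradient on $\mathcal M$, while $D$ denotes Euclidean derivatives.

Section 4.1 defines a set of *generic* labels, of full measure in $\mathcal Y$, for which $\mathcal M$ is a manifold at every width. A point of $\mathcal M$ is *stationary* if $\nabla E=0$. It is *second-order stationary* if also $\nabla^2E\succeq0$.

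### 3.1 Characterization of Stationary Points

**Theorem 3.2 (Flatness forces collapse).** *Let $y$ be generic and $K>0$. There are constants $N,C$, independent of $m$, such that at every stationary point with $E\le K$, all but at most $N$ neurons equal a single vector $\bar w$ with $\|\bar w\|\le C/m$. In particular, one choice of $N,C$ works for all global minimizers of the sharpness at all widths.*

We call the neurons different from $\bar w$ *outliers*. On unit inputs, such a network computes
$$v^\top x+\sum_{\text{outliers}}\phi(\theta_j^\top x)+O(m^{-2}),$$
where $v$ and the outliers are bounded independently of $m$. Outliers cannot be avoided, and for cubics we can count them.

**Proposition 3.3 (Number of outliers).** *Let $y$ be generic.*

1. *Every interpolant has at least $r/d$ distinct neurons.*
2. *Let $\phi$ be cubic and $K>0$. For all large $m$, every second-order stationary point with $E\le K$ has fewer than $r-d+K/(2\nu^2)$ outliers.*
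3. *Let $\phi$ be cubic and $\|y\|$ small enough. For all large $m$, every flattest interpolant has at most $r-d$ outliers.*

For $r=n=d$, item 3 gives rank-one features. For $r=n=d+1$, items 1 and 3 give exactly one outlier. This is consistent with the rank two that Gatmiry et al. (2024) observed for $n=6$ and $d=5$.

### 3.2 Global Convergence

Theorem 3.2 requires a bound on $E$ that does not grow with the width. Our central result is that, for cubics, local stability alone provides one.

**Theorem 3.4 (All stable points are nearly flattest).** *Let $\phi$ be cubic and $y$ generic. There is a constant $K$ such that every second-order stationary point, at every width, has $E\le K$.*

A weaker conclusion holds for the whole class when the initialization is random.

**Theorem 3.5 (Random initialization).** *Let $y$ be generic. Draw the neurons independently from a fixed symmetric distribution with a density and bounded support. For each $\epsilon>0$, with probability tending to one as $m\to\infty$, gradient flow converges to an interpolant, and the flow (2) started there converges to a point with $E\le\epsilon m$.*

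### 3.3 Barriers

**Theorem 3.6 (Only cubics avoid macroscopic traps).** *Suppose $\phi$ is not cubic. There are distinct unit inputs in $\mathbb R^7$, a nonempty open set $O\subset\mathcal Y$, and six disjoint closed balls not containing $0$, with the following property. For every generic $y\in O$ and every $m\ge6n$ divisible by $6$, there is a nonempty open set of initializations from which gradient flow converges to an interpolant, and (2) then keeps $m/6$ neurons in each ball forever.*

Even for cubics, the additive constant in Theorem 1.1 cannot be removed.

**Proposition 3.7 (A gap at $n=d+1$).** *For $\phi(z)=z+z^3/3$, there are three unit inputs in $\mathbb R^2$ and a nonempty open set of labels with the following property. For generic $y$ in this set and all $m\ge24$, we have $\min_{\mathcal M}E<730$, while from a nonempty open set of initializations the flow (2) keeps $E>1000$.*

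## 4 Proofs of the Landscape Theorems

This section proves Theorems 3.2 and 3.4. The remaining proofs are in the appendices.

### 4.1 Additional Notation

For $\alpha\in\mathbb R^n$, put
$$P_\alpha(w)=\langle\alpha,\Phi(w)\rangle,\qquad V_\alpha=R-P_\alpha .$$
A critical point $w$ of $V_\alpha$ is *stable* if $D^2V_\alpha(w)\succeq0$.

**Lemma 4.1.**

1. *There are $c_\phi,\kappa>0$, with $c_\phi$ depending only on $\phi$, such that $D^2R\succeq c_\phi XX^\top\succeq\kappa I$. Hence $R(w)\ge\kappa\|w\|^2/2$.*
2. *If $\alpha\in\mathcal Y$ and $DP_\alpha$ vanishes on a set of positive measure, then $\alpha=0$.*
3. *For $m\ge n$, the Jacobian $Df$ maps onto $\mathcal Y$ on a dense open set. Every $y\in\mathcal Y$ is realizable, and $\min_{\mathcal M}E$ is nonincreasing in $m$.*

*Proof.* (1) Since $\phi''$ is odd and increasing, $\phi'\ge\nu$. The function $(\phi'^2)''=2\phi''^2+2\phi'\phi'''$ is positive and continuous, and it is at least $2\phi''(1)^2$ outside $[-1,1]$. So it has a positive lower bound $c_\phi$. Also $R$ is even and $R(0)=0$.

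(2) By analyticity $P_\alpha$ is constant, and $P_\alpha(0)=0$. Thus $\alpha\perp\mathcal Y$.

(3) By (2), the ranges of the maps $D\Phi(w)$ span $\mathcal Y$, and $n$ of them suffice. So some $r\times r$ minor of $Df$ is a nonzero analytic function. Since $\phi$ is odd, the realizable labels form an additive subgroup of $\mathcal Y$. This subgroup has nonempty interior, so it equals $\mathcal Y$. Appending a zero neuron changes neither $f$ nor $E$. ∎

For $J\ge0$ define
$$\Gamma_J(v,b,u,w)=X^\top v+\sum_{c=1}^nb_c\Phi(u_c)+\sum_{j=1}^J\Phi(w_j),\qquad v,u_c,w_j\in\mathbb R^d,\ b_c\in\mathbb R.$$
This map takes values in $\mathcal Y$, because $D\Phi(0)=\nu X^\top$. We call $y\in\mathcal Y$ **generic** if it is a regular value of every $\Gamma_J$, and of $f$ at every width, all viewed as maps into $\mathcal Y$. By Sard's theorem almost every $y$ is generic. For such $y$, the set $\mathcal M$ is empty or an analytic manifold of codimension $r$, with tangent space $\ker Df$.

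**Lemma 4.2.** *Let $y$ be generic. At a stationary point there is a multiplier $\alpha\in\mathcal Y$ for which every neuron is a critical point of $V_\alpha$, and*
$$\nabla^2E[u,u]=\sum_jD^2V_\alpha(\theta_j)[u_j,u_j]\qquad\text{for }u\in\ker Df.\tag{3}$$
*At a second-order stationary point, at most $r$ neurons are unstable.*

*Proof.* The first assertion consists of the Lagrange formulas for the function $E-\langle\alpha,f\rangle=\sum_jV_\alpha(\theta_j)$. If $r+1$ neurons were unstable, the right side of (3) would be negative definite on a subspace of dimension $r+1$. Such a subspace meets $\ker Df$ nontrivially. ∎

### 4.2 Proof of Theorem 3.2

**Lemma 4.3 (Bounded multipliers).** *Let $y$ be generic and $K>0$. There are $m_0$ and $A$ such that $\|\alpha\|\le A$ at every stationary point with $m\ge m_0$ and $E\le K$.*

*Proof.* Otherwise there are stationary points $\theta^k$ with $E\le K$ whose widths and multiplier norms both tend to infinity. Order the neurons by decreasing norm. Lemma 4.1 gives
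$$\|\theta^k_j\|^2\le 2K/(\kappa j).\tag{4}$$
Along a subsequence, $\alpha^k/\|\alpha^k\|$ converges to a unit vector $\beta\in\mathcal Y$, and $\theta_j^k\to w_j$ for every $j$. By (4), $w_j\to0$ as $j\to\infty$.

Divide the equation $DP_{\alpha^k}(\theta^k_j)=DR(\theta^k_j)$ by $\|\alpha^k\|$ and let $k\to\infty$. This gives $DP_\beta(w_j)=0$ for all $j$. Letting $j\to\infty$ gives $\nu X\beta=DP_\beta(0)=0$.

The Łojasiewicz gradient inequality states that $|P_\beta(w)-P_\beta(0)|^\vartheta\le C\|DP_\beta(w)\|$ near $0$, for some $C$ and $\vartheta\in(0,1)$. Hence there is a $J$ with $P_\beta(w_j)=0$ for all $j>J$.

Let $\Psi(w)=\Phi(w)-\nu X^\top w$. Since $\phi$ is odd, (4) gives $\|\Psi(\theta_j^k)\|=O(j^{-3/2})$ uniformly in $k$. The vectors $y-\sum_j\Psi(\theta^k_j)$ lie in the range of $X^\top$. By dominated convergence, so does $y-\sum_{j\ge1}\Psi(w_j)$.

The tail $\sum_{j>J}\Psi(w_j)$ lies in the span of its terms. It therefore equals $\sum_{c\le n}b_c\Psi(u_c)$ for some $u_c\in\{w_j:j>J\}$. Thus
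$$y=\Gamma_J(v,b,u,w_1,\dots,w_J)$$
for some $v$. Every partial derivative of $\Gamma_J$ at this point is orthogonal to $\beta$:

- those in $v$, because $X\beta=0$;
- those in $b_c$, because $P_\beta(u_c)=0$;
- those in $u_c$ and $w_j$, because these points are critical for $P_\beta$.

So $y$ is a critical value of $\Gamma_J$, which contradicts genericity. ∎

*Proof of Theorem 3.2.* Let $m\ge m_0$. Then $\|D^2P_\alpha(w)\|\le\sqrt nA\,\phi''(\|w\|)$. Choose $\delta>0$ with $\sqrt nA\,\phi''(\delta)<\kappa$. On the ball $\|w\|\le\delta$ the function $V_\alpha$ is strictly convex, so all neurons in that ball equal one vector $\bar w$. At most $2K/(\kappa\delta^2)$ neurons lie outside it.

Enlarge $m_0$ so that the number $m'$ of copies of $\bar w$ is at least $m/2$. The vector $m'\Phi(\bar w)=y-\sum_{\text{outliers}}\Phi(\theta_j)$ is bounded, and $\|\Phi(\bar w)\|\ge\nu\|X^\top\bar w\|$. Hence $\bar w=O(1/m)$. Taking $N\ge m_0$ covers the smaller widths. By Lemma 4.1(3), a single $K$ bounds the excess of the global minimizers at all widths. ∎

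### 4.3 Proof of Theorem 3.4

Rescaling the weights and labels reduces any cubic to $\phi(z)=z+z^3/3$ and divides $E$ by $\nu^2$. For a neuron $w$, write $z_i=w^\top x_i$ and
$$q=\sum_iz_i^2,\qquad p=\sum_iz_i^4,\qquad A_1=\sum_i\alpha_iz_i,\qquad A_3=\sum_i\alpha_iz_i^3.$$
Then $R=2q+p$ and $P_\alpha=A_1+A_3/3$. The Hessian of $V_\alpha$ at $w$ is
$$H=\sum_i(4+12z_i^2-2\alpha_iz_i)\,x_ix_i^\top.$$
At a critical point, the equation $DV_\alpha(w)[w]=0$ gives
$$A_1+A_3=4q+4p,\qquad w^\top Hw=4q+12p-2A_3=4(p-q)+2A_1.\tag{5}$$

The next lemma says that the output of every nonzero stable neuron correlates positively with the multiplier. This limits how much stable neurons can cancel one another.

**Lemma 4.4.** *Every stable critical point $w$ of $V_\alpha$ satisfies*
$$\min\{R(w),1\}\le P_\alpha(w)\le2n+3R(w).$$

*Proof.* From $w^\top Hw\ge0$ we get $A_3\le2q+6p$. Therefore
$$P_\alpha=4q+4p-\tfrac23A_3\ge\tfrac83q.$$
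If $q\le2/3$, this is at least $2q+q^2\ge R$. Otherwise it exceeds $1$.

Since the inputs have unit norm, $0\le\mathrm{Tr}\,H=4n+12q-2A_1$. Therefore
$$P_\alpha=\tfrac43(q+p)+\tfrac23A_1\le\tfrac43n+\tfrac{16}3q+\tfrac43p\le2n+3R.\qquad∎$$

We use two standard facts from semialgebraic geometry (Bochnak et al., 1998; van den Dries and Miller, 1996).

**Fact 1.** If a coordinate $t$ is unbounded above on a semialgebraic set, then the set contains a semialgebraic $C^1$ curve parametrized by $t\in(t_0,\infty)$.

**Fact 2.** A nonnegative semialgebraic function $g$ on a half-line is either eventually zero, or satisfies $g(t)\sim Ct^\gamma$ and $tg'(t)/g(t)\to\gamma$ for some $C>0$ and $\gamma\in\mathbb Q$.

*Proof of Theorem 3.4.*

**Step 1: removing the width.** Take a second-order stationary point of any width, with multiplier $\alpha$ and excess $t$. By Carathéodory's theorem for cones in $\mathbb R^{n+1}$, the sum of $(\Phi(\theta_j),R(\theta_j))$ over the stable neurons is a positive combination of at most $n+1$ of its terms. Keep these neurons with their new weights. Keep the unstable neurons, of which there are at most $n$, with weight one.

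We obtain $\ell\le2n+1$ pairs $(\mu_c,w_c)$ with $\mu_c>0$ such that
$$\sum_c\mu_c\Phi(w_c)=y,\qquad\sum_c\mu_cR(w_c)=t,\qquad R(w_c)\le t,\qquad DV_\alpha(w_c)=0.\tag{6}$$
Moreover, for some $\ell_0\le\ell$,
$$\mu_c=1\ \text{ for }c\le\ell_0,\qquad D^2V_\alpha(w_c)\succeq0\ \text{ for }c>\ell_0.\tag{7}$$
For each of the finitely many pairs $(\ell_0,\ell)$, conditions (6) and (7) define a semialgebraic set of tuples $(t,\alpha,\mu,w)$ that does not involve $m$. It suffices to show that $t$ is bounded on each of these sets.

**Step 2: an identity along a curve.** Suppose $t$ is unbounded, and take the curve given by Fact 1. Write $R_c(t)=R(w_c(t))$ and $P_c(t)=P_{\alpha(t)}(w_c(t))$. Differentiate the first equation of (6) in $t$ and pair the result with $\alpha(t)$. Since $DP_\alpha(w_c)=DR(w_c)$, we get
$$\sum_c\tau_c=0,\qquad\text{where }\tau_c=\mu_c'P_c+\mu_cR_c'.\tag{8}$$

If $R_c$ is eventually zero, then so are $w_c$ and $\tau_c$, and we discard that index. For the others, let $\gamma_c$ and $\rho_c$ be the exponents of $\mu_c$ and $R_c$ given by Fact 2. Put
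$$e_c=\lim_{t\to\infty}\mu_cR_c/t\in[0,1].$$
Then $\sum_ce_c=1$ and $\mu_cR_c'\to\rho_ce_c$.

**Step 3: the identity cannot hold.** We first check that $\liminf\mu_c'P_c\ge0$ for every $c$. For $c\le\ell_0$ we have $\mu_c'=0$. For $c>\ell_0$, Lemma 4.4 and (6) give $0\le P_c\le2n+3t$. If $\gamma_c>0$, then $\mu_c'$ is eventually positive. If $\gamma_c\le0$, then $t\mu_c'=(\gamma_c+o(1))\mu_c\to0$, and so $\mu_c'P_c\to0$.

It follows that $\liminf\tau_c\ge0$ when $e_c=0$. It also follows that $\liminf\tau_c>0$ when $e_c>0$ and $\rho_c>0$.

The remaining case is $e_c>0$ and $\rho_c\le0$. Here $\gamma_c=1-\rho_c\ge1$, so $c>\ell_0$. Lemma 4.4 gives
$$\mu_c'P_c=\frac{t\mu_c'}{\mu_c}\cdot\frac{\mu_cR_c}{t}\cdot\frac{P_c}{R_c}\ge(\gamma_ce_c+o(1))\min\{1,1/R_c\}.$$
If $\rho_c=0$, then $R_c$ is bounded and $\mu_cR_c'\to0$, so $\liminf\tau_c>0$. If $\rho_c<0$, then $R_c\to0$, so $\liminf\tau_c\ge(\gamma_c+\rho_c)e_c=e_c>0$.

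Some $e_c$ is positive. Hence $\sum_c\tau_c$ is eventually positive, contradicting (8). ∎

## 5 Conclusion

The link between flatness and simplicity survives when the samples outnumber the dimensions. Complete collapse is replaced by collapse of all but boundedly many neurons. The convergence theory changes more: for $n\le d$ it covers a broad class of activations, whereas for arbitrary data and initializations only the cubics guarantee this collapse.

Our theorems concern the limit of small step size and almost all labels, and they give no convergence rate. The constant in Theorem 3.4 and the width threshold in Proposition 3.3 are not explicit. Two questions remain open. Does random initialization leave only boundedly many outliers for non-cubic activations? Does an analogue hold for deeper networks?

## A Proof of Theorem 1.1

We use the following published result.

**Theorem A.1 (Li et al., 2022, Theorem 4.6 and Corollary 5.2).** *Let $\mathcal L$ be smooth, and let $\mathcal M$ be a manifold of minimizers on which the rank of $D^2\mathcal L$ equals the codimension. Let $U$ be an open neighborhood of $\mathcal M$ on which gradient flow converges to a limit $\psi(\theta)\in\mathcal M$. Consider SGD whose noise is drawn uniformly from finitely many smooth vector fields, has mean zero, and has covariance $\varsigma D^2\mathcal L$ on $\mathcal M$. Let $\theta[0]\in U$, and suppose the flow of $-\frac\varsigma4\nabla\mathrm{Tr}\,D^2\mathcal L$ on $\mathcal M$, started at $\psi(\theta[0])$, exists for all time. Then for each $t>0$, the iterate $\theta[\lfloor t/\eta^2\rfloor]$ converges in distribution to the value of this flow at time $t$ as $\eta\to0$.*

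In this setting $\psi$ is continuously differentiable on $U$ (Falconer, 1983).

Fix a generic $y$, and let $U$ be the set of points whose gradient flow converges to a point of $\mathcal M$. Near each point of $\mathcal M$, the Jacobian $Df$ maps onto $\mathcal Y$, and $\mathcal Y$ contains the residual $f-y$. So $\|D\mathcal L\|^2\ge c_0\mathcal L$ locally, and trajectories that start close enough converge to $\mathcal M$. Hence $U$ is open.

On $\mathcal M$, the Hessian has rank $r$ and the noise covariance is $4\sigma^2Df^\top Df=2\sigma^2D^2\mathcal L$. The sublevel sets of $E$ are compact, so (2) exists for all time. Theorem A.1 and (1) now give
$$\theta[\lfloor t/(\eta\sigma)^2\rfloor]\to\theta(t)\quad\text{in probability},\qquad\text{where }\theta(0)=\psi(\theta[0]).\tag{9}$$
Bounded trajectories of analytic gradient flows converge (Łojasiewicz, 1984). So $\theta(t)$ tends to a stationary point $\theta(\infty)$.

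We claim that $\theta(\infty)$ is second-order stationary for almost every $\theta[0]\in U$. The argument follows Lee et al. (2019). Consider a stationary point with a negative Hessian eigenvalue. By the center-stable manifold theorem (Shub, 1987), it has a neighborhood such that the orbits of the time-one map that remain in it lie on a submanifold of positive codimension. Countably many such neighborhoods cover all these points, and the time-one map is a local diffeomorphism. So the set of $\theta(0)$ converging to such a point is null in $\mathcal M$.

It remains to pull this set back by $\psi$. Since $\psi$ is the identity on $\mathcal M$, it is a submersion near $\mathcal M$. Since it is invariant under the gradient flow of $\mathcal L$, it is a submersion on all of $U$. Preimages of null sets under submersions are null, which proves the claim.

Now let $\phi$ be cubic. Theorem 3.4 gives $E(\theta(\infty))\le K$. By (1), the sharpness of $\theta(\infty)$ is within $2K$ of the infimum. By Theorem 3.2, all but $N$ of its neurons coincide. Enlarge $N$ so that $N\ge2K$. The three conclusions follow from (9) and continuity, by taking first $t$ large and then $\eta$ small.

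If $\phi$ is not cubic, Theorem 3.6 and (9) show that conclusions 2 and 3 both fail, for every $N$, on a set of labels of positive measure. ∎

## B Proofs of the Barriers

### B.1 A trapping lemma

**Lemma B.1.** *Let $\alpha\in\mathbb R^n$ and $b>0$. Let $B_1,\dots,B_m$ be closed balls, not necessarily distinct, with centers $w_j$. Suppose $V_\alpha\ge V_\alpha(w_j)$ on $B_j$ and $V_\alpha\ge V_\alpha(w_j)+b$ on its boundary. Put*
$$\Omega=\Big\{\theta\in\prod_j\operatorname{int}B_j:\ \sum_j\big(V_\alpha(\theta_j)-V_\alpha(w_j)\big)<b\Big\}.$$
*For generic $y\in f(\Omega)$, the set $\psi^{-1}(\Omega\cap\mathcal M)$ is nonempty and open, and from these initializations the flow (2) stays in $\Omega$.*

*Proof.* On $\mathcal M$ we have $\sum_jV_\alpha(\theta_j)=E(\theta)-\langle\alpha,y\rangle$, which does not increase along (2). The summands in the definition of $\Omega$ are nonnegative, so no neuron can reach the boundary of its ball. The first assertion holds because $\psi$ is continuous and fixes $\mathcal M$. ∎

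### B.2 What distinguishes the cubic

Let $Z=\{z\in\mathbb R^6:\sum_c\phi(z_c)=0\}$. Write $S_1=\sum_cz_c$ and $S_2=\sum_cz_c^2$. Define $g=(g_1,\dots,g_6)$ on $Z$ by
$$g_1=\sum_cz_c\phi'(z_c),\qquad g_2=S_1\sum_c\phi'(z_c),\qquad g_3=\sum_cz_c^2\phi''(z_c),$$
$$g_4=S_1\sum_cz_c\phi''(z_c),\qquad g_5=S_2\sum_c\phi''(z_c),\qquad g_6=S_1^2\sum_c\phi''(z_c).$$

**Lemma B.2.** *If $\phi$ is not cubic, then the span of $g(Z)$ contains $\mathbb R^2\times\{0\}^4$. Also, $Z$ spans $\mathbb R^6$.*

*Proof.* Call $u\in\mathbb R^3$ *null* if $\sum_c\phi(u_c)=0$. We use the following observation.

$(*)$ If a continuous function $h$ satisfies $\sum_ch(u_c)=0$ for every null $u$, then $h$ is a multiple of $\phi$.

Indeed, $\phi$ is a homeomorphism of $\mathbb R$, and the hypothesis makes $h\circ\phi^{-1}$ additive.

Since $\phi$ is not linear, $(*)$ gives a null $u$ with $\sum_cu_c\ne0$. The set $Z$ contains $(u,0,0,0)$ and all differences of coordinate vectors, so it spans $\mathbb R^6$.

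For the main assertion, suppose $\sum_k\lambda_kg_k=0$ on $Z$. By duality it suffices to show that $\lambda_1=\lambda_2=0$. Write $\phi(z)=\sum_ka_kz^k$ near $0$. Then $a_1,a_3>0$, and $a_k\ne0$ for some $k\ge5$.

For a null $u$, subtract the relation at $(u,0,0,0)$ from the relation at $(u,t,-t,0)$. This gives
$$B(t)\sum_cu_c+\lambda_5t^2\sum_c\phi''(u_c)=0,\qquad\text{where }B(t)=\lambda_2(\phi'(t)-\nu)+\lambda_4t\phi''(t).$$
Choosing $u$ with $\sum_cu_c\neq0$ shows that $B(t)=b_0t^2$ for a constant $b_0$. By $(*)$, the function $b_0z+\lambda_5\phi''(z)$ is then a multiple of $\phi$. Near $0$ we also have
$$B(t)=\sum_{k\ge3}ka_k\big(\lambda_2+(k-1)\lambda_4\big)t^{k-1}.$$

Suppose $b_0\ne0$. Then $\lambda_5\ne0$, because $\phi$ is not linear. Also $(\lambda_2,\lambda_4)\ne0$, so the series shows that exactly one $k\ge5$ has $a_k\ne0$. Thus $\phi$ is a polynomial of degree $k$, while $b_0z+\lambda_5\phi''$ has degree $k-2$ and cannot be a multiple of it. This is a contradiction.

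So $b_0=0$. The series has at least two indices with $a_k\neq0$, which gives $\lambda_2=\lambda_4=0$. Moreover $\lambda_5\phi''$ is a multiple of $\phi$, so $\lambda_5g_5=0$ on $Z$.

We are left with $\lambda_1g_1+\lambda_3g_3+\lambda_6g_6=0$ on $Z$. Passing from $(u,0,0,0)$ to $(u,u)$ doubles $g_1$ and $g_3$, and multiplies $g_6$ by eight. Hence $\lambda_1g_1+\lambda_3g_3$ vanishes at $(u,0,0,0)$ for every null $u$. By $(*)$, the function $\lambda_1z\phi'+\lambda_3z^2\phi''$ is a multiple of $\phi$. Therefore $\lambda_1k+\lambda_3k(k-1)$ takes the same value at three distinct indices $k$. This forces $\lambda_3=\lambda_1=0$. ∎

### B.3 Proof of Theorem 3.6

We construct six neurons whose outputs cancel and which are all strict local minima of one potential $V_\alpha$.

**The data.** Choose a finite, permutation-invariant set $Z_0\subset Z$ that spans $\mathbb R^6$ and satisfies $\operatorname{span}g(Z_0)=\operatorname{span}g(Z)$. For an integer $\ell\ge1$, form $Z_\ell$ by adding all permutations of $(t,-t,0,0,0,0)$ for $\ell$ distinct values $t\in(0,1/\ell]$. Fix $\varrho$, independent of $\ell$, with $\|z\|\le\varrho/2$ on $Z_\ell$. The inputs are the unit vectors
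$$\Big(z/\varrho,\ \pm\sqrt{1-\|z\|^2/\varrho^2}\Big),\qquad z\in Z_\ell .$$
They span $\mathbb R^7$. Let $\mathbf e_c$ be the coordinate vectors, and put $w_c=\varrho\mathbf e_c$ for $c\le6$. The preactivation of $w_c$ on an input is $z_c$, so
$$\sum_{c=1}^6\Phi(w_c)=0.\tag{10}$$

**The multiplier.** Give both inputs above $z$ the coefficient $\alpha(z)$, where $\alpha(\cdot)$ is permutation-invariant and supported on $Z_0$. Put $G_k=\sum_z\alpha(z)g_k(z)$. By Lemma B.2, we can prescribe $(G_1,G_2)$ freely and make $G_3=\dots=G_6=0$, with $\alpha$ depending linearly on $(G_1,G_2)$.

Let $\mathbf 1=\mathbf e_1+\dots+\mathbf e_6$. By symmetry, the gradients $DR(w_1)$ and $DP_\alpha(w_1)$ lie in the span of $\mathbf e_1$ and $\mathbf 1$. Moreover
$$DP_\alpha(w_1)[\varrho\mathbf e_1]=G_1/3,\qquad DP_\alpha(w_1)[\varrho\mathbf 1]=G_2/3.$$
We can therefore choose $(G_1,G_2)$ so that $DV_\alpha(w_1)=0$. Each of the $O(\ell)$ added inputs contributes $O(1/\ell)$ to $DR(w_1)$, so $\alpha$ is bounded uniformly in $\ell$.

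**Stability.** Let $Q$ be the upper left $6\times6$ block of $D^2P_\alpha(w_1)$. It is invariant under permutations of the indices $2,\dots,6$, so it is determined by the four numbers
$$Q_{11},\qquad\mathbf e_1^\top Q\mathbf 1,\qquad\mathrm{Tr}\,Q,\qquad\mathbf 1^\top Q\mathbf 1.$$
These equal $G_3,G_4,G_5,G_6$ divided by $3\varrho^2$. Hence $Q=0$.

By the sign symmetry in the last coordinate, both $D^2P_\alpha(w_1)$ and $D^2R(w_1)$ are block diagonal. The $(7,7)$ entry of the first is bounded uniformly in $\ell$. The second is positive definite, and its $(7,7)$ entry is at least $\frac34c_\phi\ell$. Fix $\ell$ large enough that $D^2V_\alpha(w_1)\succ0$. By symmetry, all six $w_c$ are strict local minima of $V_\alpha$.

**The trap.** Choose small disjoint balls around the $w_c$, not containing $0$, and a barrier $b$ as in Lemma B.1. Let $\Omega_m$ be the set in that lemma with each ball used $m/6$ times. By Lemma 4.1(3), $f(\Omega_{6n})$ contains a nonempty open subset $O$ of $\mathcal Y$. By (10), appending $w_1,\dots,w_6$ maps $\Omega_m$ into $\Omega_{m+6}$ without changing $f$. So $O\subset f(\Omega_m)$ at all the stated widths, and Lemma B.1 applies. ∎

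### B.4 Proof of Proposition 3.7

Put $x_i$ at angle $2\pi i/3$, and let $\alpha=(26,26,26)$. In polar coordinates $(s,\vartheta)$,
$$R=3s^2+\tfrac98s^4,\qquad V_\alpha=R-\tfrac{13}2s^3\cos3\vartheta .$$
The origin is a strict local minimum of $V_\alpha$. So is each point $4x_i$: the gradient vanishes there, the mixed derivative vanishes, the second radial derivative is $66$, and the second angular derivative is positive.

The three neurons $4x_1,4x_2,4x_3$ fit $y^0=(16,16,16)$ with $E=1008$. Eight copies each of $2x_1,2x_2,2x_3$ fit $y^0$ with $E=720$.

Both configurations have a Jacobian onto $\mathbb R^3$. To see this, suppose $\beta$ annihilates the range of $D\Phi(sx_c)$ for every $c$, where $s\neq0$. The only linear dependence among the inputs is $x_1+x_2+x_3=0$. Hence $(1+s^2)\beta_c=(1+s^2/4)\beta_i$ whenever $i\ne c$, which forces $\beta=0$.

So every $y$ near $y^0$ is fitted by a small perturbation of either configuration, padded with zero neurons. The second configuration gives $\min E<730$. For the first, apply Lemma B.1 with a small ball around $0$, and with small balls around the points $4x_i$ on which $R>334$. ∎

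## C Remaining Proofs

### C.1 Proof of Proposition 3.3

(1) The Jacobian $Df$ has rank $r$, and each distinct neuron contributes at most $d$ to its rank.

(2) Normalize as in Section 4.3. All constants below are independent of $m$. By the proof of Theorem 3.2, $\alpha$ is bounded and $\bar w=O(1/m)$. The outliers are boundedly many, and their norms lie between $\delta$ and a constant. Since $DV_\alpha(\bar w)=0$, we have $X\alpha=O(1/m)$. Hence $A_1=O(1/m)$ at every outlier.

Fewer than $K/2$ outliers have $R>2$. Call the others *light*. A light outlier satisfies $p\le3q/4$. This follows from $p\le q^2$ if $q\le3/4$, and from $p\le2-2q$ otherwise. By (5), for large $m$ it therefore satisfies
$$w^\top Hw\le-q+O(1/m)\le-c_0$$
for a constant $c_0>0$.

Suppose there are $r-d+1$ light outliers. The range of $D\Phi(\bar w)$ has codimension $r-d$ in $\mathcal Y$. So there are a unit vector $(s_j)$, indexed by these outliers, and a vector $v$ such that
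$$\sum_js_jD\Phi(\theta_j)\theta_j=D\Phi(\bar w)v.$$
Here $v=O(1)$, because $\|D\Phi(\bar w)v\|\ge\|X^\top v\|$.

Define $u_j=s_j\theta_j$ on these outliers, $u_j=-v/m'$ on the $m'$ copies of $\bar w$, and $u_j=0$ elsewhere. Then $u\in\ker Df$, and (3) gives $\nabla^2E[u,u]\le-c_0+O(1/m)<0$. This is a contradiction, so at most $r-d$ outliers are light.

(3) The vectors $((w^\top x_i)^3)_i$ span $\mathcal Y$. Indeed, if $\sum_i\alpha_i(w^\top x_i)^3$ vanishes identically, then so does its Laplacian $6\sum_i\alpha_iw^\top x_i$, and hence $\alpha\perp\mathcal Y$. Also
$$\Phi(2w)+2\Phi(-w)=2\big((w^\top x_i)^3\big)_i.$$
So $y$ is fitted by $3r$ neurons of norm $O(\|y\|^{1/3})$. For small $y$ this gives $\min E\le2$, and (2) applies with $K=2$. ∎

### C.2 Proof of Theorem 3.5

Let $F_t$ be the flow of $-DR$ on $\mathbb R^d$. It is an odd local diffeomorphism, and $\|F_tw\|\le e^{-\kappa t}\|w\|$. Fix a horizon $t_1$, and put $\bar\theta_j(t)=F_t\theta_j[0]$. Define
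$$G(\theta)=\frac1m\sum_jD\Phi(\theta_j)D\Phi(\theta_j)^\top,\qquad h(\theta)=\frac1m\sum_jD\Phi(\theta_j)DR(\theta_j),$$
where $G$ acts on $\mathcal Y$. On bounded sets for the norm $\|\theta\|_\infty=\max_j\|\theta_j\|$, both maps are Lipschitz with constants independent of $m$.

The expectation of $G(\bar\theta(t))$ is positive definite by Lemma 4.1(2), and it is continuous in $t$. The expectations of $h(\bar\theta(t))$ and $f(\theta[0])$ vanish, because their summands are odd. The law of large numbers holds uniformly on $[0,t_1]$ by equicontinuity. So there are $c_0,\delta>0$ such that, with probability tending to one:

- $G\succeq c_0I$ within $\|\cdot\|_\infty$-distance $\delta$ of the curve $\bar\theta([0,t_1])$;
- $\sup_{t\le t_1}\|h(\bar\theta(t))\|=o(1)$;
- $\|f(\theta[0])-y\|=o(m)$.

The first phase follows the usual argument for lazy training (Chizat et al., 2019). Under gradient flow, $\frac d{dt}(f-y)=-2mG(f-y)$. While $\theta$ stays within distance $\delta$ of $\theta[0]$, the residual decays at rate $2mc_0$. Each neuron then travels a total distance $O(\|f(\theta[0])-y\|/m)=o(1)$. So the trajectory never leaves this region, and it converges to a point $\theta(0)\in\mathcal M$ with $\|\theta(0)-\bar\theta(0)\|_\infty=o(1)$.

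In coordinates, the flow (2) reads
$$\dot\theta_j=-DR(\theta_j)+D\Phi(\theta_j)^\top G(\theta)^{-1}h(\theta).$$
Let $\Delta(t)=\|\theta(t)-\bar\theta(t)\|_\infty$. As long as $\Delta\le\delta$, the estimates above give
$$\Delta(t)\le o(1)+C\int_0^t\Delta(s)\,ds.$$
Grönwall's inequality yields $\Delta=o(1)$ on $[0,t_1]$. The flow converges by Appendix A, and $E$ is nonincreasing along it. Therefore
$$E(\theta(\infty))\le E(\theta(t_1))\le m\big(C'e^{-2\kappa t_1}+o(1)\big),$$
where $C'$ does not depend on $t_1$. Choosing $t_1$ large completes the proof. ∎
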